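\documentclass[journal]{IEEEtran}

\usepackage{cite, amssymb}
\usepackage[cmex10]{amsmath}

\newcommand{\rR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nm}[1]{\Vert #1 \Vert}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sequential Compressed Sensing of Signals\\ That Change Between Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees in compressed sensing usually need the signal to hold still while a batch of measurements is collected. We let the signal change between any two scalar measurements. We assume only a bound $K$ on the total complexity of its increments, counting the initial value as an increment. The changes may have any magnitudes and may arrive in bursts at unknown times.

For i.i.d.\ Gaussian or Bernoulli measurement vectors we give a polynomial-time decoder that uses $L$ measurements to recover the signal at 99\% of the $L$ times, to any prescribed precision when there is no noise. For sparse increments in $\rR^N$ it suffices that $L\ge CK\log(NL)$, even if a small constant fraction of the measurements is arbitrarily wrong. With a factor $\log^5L$ more measurements and a factor $\log L$ smaller fraction of wrong ones, the result extends to every subadditive union-of-subspaces model with computable projections. For $d\times d$ matrices whose increments have total rank $K$, it suffices that $L\ge CK(d+\log L)\log^5L$. With high probability one draw of the measurement vectors works for all such trajectories.

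We also recover the present value without delay, provided that the same average rates hold in every window ending at the present. For sparse increments this amplifies noise by a small power of $L$. In the Gaussian ensemble some such power is unavoidable at this rate.
\end{abstract}

\section{Introduction}
\label{S:intro}

Compressed sensing (CS) \cite{CRT,Donoho} reconstructs a structured signal from far fewer linear measurements than its dimension. Devices such as MRI scanners and single-pixel cameras collect these measurements one after another, and the scene need not wait for them. Malioutov, Sanghavi and Willsky \cite{MSW} showed that, for a fixed signal, a few further measurements reveal the accuracy of the current reconstruction. They closed by proposing an extension in which each measurement carries its own time and the signal evolves during acquisition. They also pointed to low-rank matrices as a second setting of interest.

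In this paper we take up that proposal. We observe
\begin{equation}
\label{eqn:model}
y_s=a_s'x_s+w_s,\qquad s=1,\dots,L,
\end{equation}
where $x_s\in\rR^N$ is the signal at time $s$, $a_s$ is a random measurement vector, and $w_s$ is noise. Each $x_s$ is measured just once. We ask whether $K$ changes, placed arbitrarily in time, can be decoded efficiently from about as many measurements as one static signal of complexity $K$.

The usual theory does not answer this. A change at time $s$ and the same change at time $s+1$ give almost identical data, so the map from increments to measurements is far from a restricted isometry. Moreover, some values cannot be recovered at all: two coordinates may move in a direction orthogonal to $a_s$ and move back one step later. These invisible excursions can be arbitrarily large, so no bound on the error summed over time is possible. A decoder has to keep them from spoiling the other times, without being told where they are.

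We show that this can be done. The decoder keeps a separate error scale for each short block of time, and tests the scales against residuals, as \cite{MSW,Ward} do with withheld measurements. We have to reuse measurements, and in Section \ref{S:estimates} we show that the test remains correct on most blocks. The few blocks where it fails could accumulate over the iterations. In Section \ref{S:prune} we prevent this with a procedure that either simplifies the current estimate or points to blocks whose scales are too small.

Section \ref{S:window} contains the main result, Proposition \ref{prop:window}. Suppose that a static signal model needs $O(m)$ Gaussian measurements per unit of complexity, in the sense made precise in Section \ref{S:overview}. Then $L\ge CK(m+\log L)\log^5L$ Gaussian or Bernoulli measurements recover any trajectory of total complexity $K$ at most times, in polynomial time and in the presence of noise and gross errors. For sparse and group-sparse changes the factor $\log^5L$ is absent.

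In Section \ref{S:realtime} we show in Proposition \ref{prop:realtime} how to recover $x_t$ at time $t$ itself, whenever every window ending at $t$ has a low enough rate of changes and of gross errors. Finally, Section \ref{S:limits} shows in what sense the measurement counts are best possible.

\section{Brief overview of CS for changing signals}
\label{S:overview}

We use the union-of-subspaces setting of model-based CS \cite{BCDH,Blumensath}. A \emph{model} is a chain of closed sets $\{0\}=\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_N=\rR^N$, each invariant under multiplication by scalars. The complexity $\kappa(u)$ is the least $k$ with $u\in\Sigma_k$. We write $\nm{\cdot}$ for the Euclidean norm and make three assumptions.
\begin{enumerate}
\item $\kappa(u+v)\le\kappa(u)+\kappa(v)$ for all $u,v$.
\item For a known $m\ge\log N$, all $k$, and $\xi\sim\mathcal N(0,I)$,
\begin{equation}
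\label{eqn:width}
E\sup\{\xi'u: u\in\Sigma_k,\ \nm{u}\le1\}\le\sqrt{km}.
\end{equation}
\item A nearest point of $\Sigma_k$ to a given vector can be computed.
\end{enumerate}
These are standard conditions under which a static signal in $\Sigma_k$ can be recovered from $O(km)$ measurements. Running time counts operations on real numbers and calls to the projections.

A model is \emph{separable} if $\rR^N$ is an orthogonal sum of known subspaces and $\kappa(u)$ counts the non-zero components of $u$. Examples are sparsity in an orthonormal basis, with $m=O(\log N)$, and sparsity in disjoint groups of size $g$, with $m=O(g+\log N)$. Two non-separable examples are the rank of a $d\times d$ matrix, with $m=4d$, and the number of jumps of a piecewise constant vector (starting from zero), with $m=O(\log N)$. Their projections are given by the SVD and by dynamic programming.

In (\ref{eqn:model}) the entries of the $a_s$ are i.i.d., either standard Gaussian or equiprobable $\pm1$. We take $N,L\ge3$ and $x_0=0$, and define
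\begin{gather*}
K=\sum_{s=1}^L\kappa(x_s-x_{s-1}),\qquad \mu=m+\log L,\\
\lambda=\begin{cases}1&\text{for a separable model,}\\ \log L&\text{otherwise.}\end{cases}
\end{gather*}
An unknown set $O$ of times may carry gross errors, meaning that $w_s$ is unrestricted there. We put $\nu=\max_{s\notin O}|w_s|$.

Earlier guarantees for dynamic CS divide time into frames during which the signal is fixed; see \cite{Mota} and the review \cite{VZ}. The closest is due to Ba, Babadi, Purdon and Brown \cite{Ba}. They recover sequences with sparse increments exactly, assuming that the matrix of each frame is a restricted isometry of an order set by that frame's increment. Model (\ref{eqn:model}) also appears in change point regression \cite{Rinaldo,GaoWang,CKL,Arpino}, where the guarantees involve the spacing of the changes. For instance, the error bound of \cite{CKL} for a $k$-sparse jump scales as $\sqrt{k\log(NL)/D}$, with $D$ the distance to the neighboring change points.

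To see the difference, let a signal start with $\sqrt N$ non-zero entries and then change one entry every $C\log N$ steps. No interval of constancy is nearly long enough to determine the initial value. Our results nevertheless recover most of this trajectory from $O(\sqrt N\log N)$ measurements, whatever the sizes of the changes. We know of no earlier polynomial-time guarantee at such a rate under a bound on $K$ alone, for sparse or for low-rank increments.

\section{Error estimates from reused measurements}
\label{S:estimates}

Let $\eta\in(0,1)$ be the fraction of times we are prepared to lose. Set
\[
\delta=c_1\eta^2/\lambda,\qquad b=\lceil C_1\lambda^2\mu/\delta^2\rceil,\qquad n=\lfloor L/b\rfloor,
\]
where $c_1$ is a small and $C_1$ a large absolute constant. Our hypothesis will be
\begin{equation}
\label{eqn:hyp}
\lambda^5\mu K+\lambda|O|\le cL,
\end{equation}
with $c>0$ small in terms of $\eta$. If $n<1/\delta$, then (\ref{eqn:hyp}) forces $K=0$, and the decoder returns zero. We therefore assume $n\ge1/\delta$, in which case (\ref{eqn:hyp}) gives
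\begin{equation}
\label{eqn:hyp2}
K\le\delta n,\qquad |O|\le\delta nb/32.
\end{equation}

Divide the first $nb$ times into consecutive blocks $B_1,\dots,B_n$ of length $b$. For a sequence $h=(h_1,\dots,h_n)$ of vectors, one for each block, put $h_0=0$ and $T(h)=\sum_i\kappa(h_i-h_{i-1})$. We also give each block a \emph{scale} $\sigma_i>0$.

We need to control normalized errors $(h_i/\sigma_i)_i$. Division by the scales can increase $T$ enormously, so we place these sequences in a convex set instead, generated by atoms in the sense of \cite{CRPW}. A \emph{slab} is a non-empty set $S=\{i\in J:\sigma_i\ge\sigma_p\}$, where $J$ is an interval of indices and $1\le p\le n$. There are at most $n^3$ slabs. Let $\psi_S\in\rR^n$ be the unit vector proportional to $(1_S(i)/\sigma_i)_i$. Let $\cK(\sigma)$ be the convex hull of the sequences
\[
(\psi_S(i)\,u)_i,\qquad u\in\Sigma_k,\ \ \nm{u}\le k^{-1/2},\ \ 1\le k\le N.
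\]
With $R=80\lambda n$, define
\[
\cF(\sigma)=\{f\in R\,\cK(\sigma):\max_i\nm{f_i}\le2\},
\]
and let $\cF$ be the union of these symmetric convex sets over all $\sigma$. The restriction on scales in a slab allows us to ignore blocks whose scales are much smaller than their errors.

\begin{lemma}
\label{lem:extend}
Let $T(h)\le41n$, let $\sigma$ be arbitrary, and put $V=\{i:\nm{h_i}\le\sigma_i\}$. There is $f\in R\,\cK(\sigma)$ with $\max_i\nm{f_i}\le\sqrt2$ and $f_i=h_i/\sigma_i$ for all $i\in V$.
\end{lemma}

{\em Proof.} We build $g$ as a sum of terms $(1_S(i)u)_i$ and set $f_i=g_i/\sigma_i$. After this division a term lies in $t\,\cK(\sigma)$, where
\begin{equation}
\label{eqn:price}
t=\sqrt{\kappa(u)}\,\nm{u}\Big(\sum_{i\in S}\sigma_i^{-2}\Big)^{1/2}.
\end{equation}
We need the sum of these numbers to be at most $R$.

First suppose that the model is separable. A \emph{run} is a maximal interval $J$ on which one component of $h$ has a constant non-zero value $u$. Each run begins with a change, so there are at most $41n$ runs. For every run that meets $V$, take the term with $S=\{i\in J:\sigma_i\ge\min_{p\in J\cap V}\sigma_p\}$. Then $g=h$ on $V$.

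For any $i$, let $i_-\le i\le i_+$ be the nearest indices of $V$ on each side whose scales are at most $\sigma_i$, omitting either if it does not exist. A run that contributes to $g_i$ contains $i_-$ or $i_+$. Hence $\nm{g_i}^2\le\nm{h_{i_-}}^2+\nm{h_{i_+}}^2\le2\sigma_i^2$. The terms are mutually orthogonal and have $\kappa(u)=1$, so $\sum t^2=\sum_i\nm{f_i}^2\le2n$. By Cauchy--Schwarz, $\sum t\le\sqrt{82}\,n\le R$.

Now consider a general model. Repeated halving of $\{1,\dots,n\}$ gives a binary tree of intervals with at most $4\lambda$ levels. For a node $I$ that meets $V$, let $p(I)$ be an index of smallest scale in $I\cap V$. Take the term with
\[
S_I=\{i\in I:\sigma_i\ge\sigma_{p(I)}\},\qquad u_I=h_{p(I)}-h_{p(I^\uparrow)},
\]
where $I^\uparrow$ is the parent of $I$, and $u_I=h_{p(I)}$ at the root.

The nodes with $i\in S_I$ form an initial part of the path from the root to the leaf $\{i\}$. So $g_i$ is zero, or it telescopes to $h_{p(I)}$ for the last such node. In both cases $\nm{g_i}\le\sigma_i$. If $i\in V$ the last node is the leaf, and $g_i=h_i$.

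Since $\nm{u_I}\le2\sigma_{p(I)}$, the number (\ref{eqn:price}) is at most $2\sqrt{\kappa(u_I)|I|}$. Below the root, $u_I$ is a sum of increments of $h$ inside $I^\uparrow$, up to sign. On each level we therefore have $\sum\kappa(u_I)\le82n$ and $\sum|I|\le n$. Each level contributes at most $2\sqrt{82}\,n$, and the total is at most $R$. $\square$\\

Let $\phi_\theta(u)=(|u|-\theta)_+$, and define the sampling error of block $i$ in the direction $v$ by
\[
\Delta_i(v)=\sup_{0\le\theta\le8}\Big|\frac1b\sum_{s\in B_i}\phi_\theta(a_s'v)-E\,\phi_\theta(a'v)\Big|,
\]
where $a$ is an independent measurement vector. We prove the next lemma in Appendix \ref{App:uniform}.

\begin{lemma}
\label{lem:uniform}
For an absolute $c_2>0$, with probability at least $1-\exp(-c_2\delta^2L)$, all entries of the $a_s$ are at most $NL$ in magnitude and
\[
\sum_{i=1}^n\Delta_i(f_i)\le\delta n\qquad\text{for all }f\in\cF.
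\]
\end{lemma}

We work on this event until the end of Section \ref{S:window}. Nothing else in the argument is random. In both ensembles a unit vector $v$ has $E(a'v)^2=1$ and $E(a'v)^4\le3$. H\"older's inequality, the Paley--Zygmund inequality and the bound $\phi_4(u)\le u^2/16$ then give
\begin{equation}
\label{eqn:moments}
\begin{gathered}
E|a'v|\ge1/\sqrt3,\qquad P(|a'v|\ge1/2)\ge3/16,\\
E\,\phi_4(a'v)\le1/16.
\end{gathered}
\end{equation}
Call block $i$ \emph{faithful} to $h$ if at least $b/8$ of its times have $|a_s'h_i|\ge\nm{h_i}/4$, and at most $b/32$ have $|a_s'h_i|>8\nm{h_i}$.

\begin{lemma}
\label{lem:faithful}
If $T(h)\le41n$, then all but $128\delta n$ blocks are faithful to $h$.
\end{lemma}

{\em Proof.} Blocks with $h_i=0$ are faithful; give them scale $1$. Give the others scale $\nm{h_i}$. By Lemmas \ref{lem:extend} and \ref{lem:uniform}, all but $128\delta n$ of the latter satisfy $\Delta_i(h_i/\nm{h_i})\le1/128$. We have
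\[
1_{\{|u|\ge1/2\}}\le4\phi_{1/4}(u)-4\phi_{1/2}(u)\le1_{\{|u|\ge1/4\}}
\]
and $1_{\{|u|>8\}}\le\phi_4(u)/4$. By (\ref{eqn:moments}), in such a block the first fraction of times is at least $3/16-8/128=1/8$. The second is at most $(1/16+1/128)/4<1/32$. $\square$\\

We now define the target of the decoder. Let $Y=\max_s|y_s|$, and let $\tilde x_i$ be the signal at the last time of $B_i$. Put $\bar x_0=0$. Put $\bar x_i=\tilde x_i$ if $\nm{\tilde x_i}\le4(Y+\nu)$, and $\bar x_i=\bar x_{i-1}$ otherwise. Then
\begin{equation}
\label{eqn:target}
T(\bar x)\le K,\qquad \max_i\nm{\bar x_i}\le4(Y+\nu).
\end{equation}

A block is \emph{clean} if $x_s=\bar x_i$ throughout $B_i$ and $|B_i\cap O|\le b/32$. By (\ref{eqn:hyp2}), all but $2\delta n$ blocks have a constant signal and at most $b/32$ gross errors. If such a block is faithful to $\tilde x$, one of its times outside $O$ shows that $\nm{\tilde x_i}/4\le Y+\nu$, so it is clean. Hence at most $130\delta n$ blocks are not clean.

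Let $z$ be an estimate, with error $h=\bar x-z$ and residuals $r_s=y_s-a_s'z_i$ for $s\in B_i$. We call a block
\begin{itemize}
\item \emph{overconfident} if $\nm{h_i}>3\sigma_i$;
\item \emph{flagged} if $|r_s|>25\sigma_i$ at more than $b/16$ of its times;
\item \emph{regular} if it is clean and faithful to $h$.
\end{itemize}
The decoder can observe only the flags. If $T(z)\le40n$, then at most $260\delta n$ blocks are irregular. In a regular block $r_s=a_s'h_i+w_s$, and so
\begin{align}
\text{flagged and }\nu\le\sigma_i&\ \Rightarrow\ \text{overconfident},\label{eqn:flag1}\\
\text{not flagged}&\ \Rightarrow\ \nm{h_i}\le100\sigma_i+4\nu.\label{eqn:flag2}
\end{align}
For (\ref{eqn:flag1}), all but $b/16$ residuals are at most $8\nm{h_i}+\nu$. For (\ref{eqn:flag2}), since $1/8>1/16+1/32$, some $s\notin O$ has both $|a_s'h_i|\ge\nm{h_i}/4$ and $|r_s|\le25\sigma_i$.

\section{Pruning with unreliable scales}
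\label{S:prune}

The residual test needs $T(z)\le40n$, while each correction to $z$ increases $T(z)$. As in CoSaMP \cite{NT}, we prune after correcting. Here each $z_i$ should move only by an amount comparable to its own scale, and overconfident blocks may make that impossible. We show that failure to prune exposes them. The idea of discounting a set of data that is known to contain a fixed share of bad points comes from filtering in robust statistics \cite{DKKLMS}.

\begin{lemma}
\label{lem:prune}
Given any $z$ and $\sigma$, one can compute in polynomial time one of the following.

(a) A sequence $z^\circ$ with $T(z^\circ)\le40n$ and
\[
\sum_i\nm{z_i^\circ-z_i}/\sigma_i\le30\lambda n.
\]

(b) Weights $p_i\in[0,1]$ with $\max_ip_i=1$ such that, for every $\bar x$ with $T(\bar x)\le n/\lambda$, the overconfident blocks carry at least a quarter of $\sum_ip_i$.
\end{lemma}

{\em Proof.} Add an index $0$ with $z_0=\bar x_0=0$ and $\sigma_0=0$. It is not overconfident. When we do not produce (a), we will assign masses to pairs of indices so that at least half of the mass lies on pairs with an overconfident member. We then obtain (b) by taking $p_i$, for $i\ge1$, proportional to the mass of the pairs that contain $i$.

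First consider a general model. Build a binary tree of intervals on $\{0,\dots,n\}$, with at most $4\lambda$ levels. The \emph{leader} of an interval is its index of smallest scale, with ties broken by position. At each internal node, join the leaders of its two children, making the leader of the node the parent. This gives a tree on the indices, rooted at $0$, whose parent map satisfies $\sigma_{\pi(i)}\le\sigma_i$. Its depth is at most $4\lambda$, and at most $4\lambda$ of its edges span any gap between consecutive indices. The descendants of $i$, including $i$, form the largest node led by $i$, which is an interval.

Let $k_i$ be the least $k$ for which $z_i-z_{\pi(i)}$ is within $6\sigma_i$ of $\Sigma_k$, and let $u_i$ be its projection onto $\Sigma_{k_i}$. If $\sum_ik_i\le20n$, set $z^\circ_0=0$ and $z_i^\circ=z^\circ_{\pi(i)}+u_i$. Each $u_i$ is added on one interval, so $T(z^\circ)\le2\sum_ik_i\le40n$. Summing errors along the path to the root gives $\nm{z_i^\circ-z_i}\le24\lambda\sigma_i$. This is (a).

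Otherwise give mass $k_i$ to the pair $\{i,\pi(i)\}$. If neither member is overconfident, then $k_i\le\kappa(\bar x_i-\bar x_{\pi(i)})$. Such pairs have total mass at most $4\lambda T(\bar x)\le4n$, which is less than half of the total.

Now consider a separable model, where we must avoid the logarithm. Write $z_{ij}$ for component $j$ of $z_i$, and put $\omega_i=\sigma_i^{-2}$. For a set $J$ of indices define
\begin{align}
v_j(J)&=\min_u\sum_{i\in J}\omega_i\nm{z_{ij}-u}^2\nonumber\\
&=\sum_{\{i,l\}\subset J}\frac{\omega_i\omega_l}{\sum_{r\in J}\omega_r}\nm{z_{ij}-z_{lj}}^2.\label{eqn:variance}
\end{align}
If $0\in J$ we take the limit $\omega_0\to\infty$. Then $u=0$, and only the pairs $\{0,i\}$ remain, with terms $\omega_i\nm{z_{ij}}^2$.

For each $j$, cut $\{0,\dots,n\}$ from left to right into maximal intervals $J$ with $v_j(J)\le1$. Let $J^+$ be $J$ together with the next index, if there is one. Put
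\[
Q=\sum_{j,J}\min\{1,v_j(J^+)\}.
\]
Form $z^\circ$ by replacing component $j$ on each $J$ with the minimizer in (\ref{eqn:variance}). Every cut contributes $1$ to $Q$, so $T(z^\circ)\le Q$. Also $\sum_i\omega_i\nm{z_i^\circ-z_i}^2\le Q$. If $Q\le40n$, then Cauchy--Schwarz gives (a).

Otherwise take as masses the terms of (\ref{eqn:variance}) for each $J^+$, divided by $\max\{1,v_j(J^+)\}$. Their total is $Q>40n$. For each $j$, every gap between consecutive indices lies in exactly one $J^+$. So the intervals on which component $j$ of $\bar x$ is not constant carry mass at most $T(\bar x)\le n$ altogether.

In any other interval, let $U$ be the set of indices that are not overconfident. The pairs within $U$ have mass at most
\[
v_j(U)\le\sum_{i\in U,\,i\ge1}\omega_i\nm{z_{ij}-\bar x_{ij}}^2.
\]
For each $j$ an index belongs to at most two intervals $J^+$, so these bounds sum to at most $2\cdot9n$. Pairs with no overconfident member therefore have mass at most $19n<Q/2$. $\square$

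\section{Recovery over a window}
\label{S:window}

We now describe the decoder. Put $M=10^4\lambda/\eta$. One \emph{attempt} uses a floor $\tau>0$. It starts from $z=0$ and $\sigma_i=H=\max\{8Y,\tau\}$, and repeats the following round.

\begin{enumerate}
\item \emph{Calibrate.} While more than $520\delta n$ blocks are flagged, multiply the scales of the flagged blocks by $e$.
\item \emph{Test.} If at most $\eta n/2$ blocks have $\sigma_i\ge2\tau$, stop and return $z$.
\item \emph{Refine.} Put $\rho_i=104\sigma_i$ and
\[
\Phi(f)=\sum_i\sum_{s\in B_i}|r_s/\rho_i-a_s'f_i|.
\]
Find $\hat f\in\cF(\sigma)$ such that $\Phi(\hat f)\le\Phi(f)+\delta nb$ for all $f\in\cF(\sigma)$ with $\max_i\nm{f_i}\le3/2$. Replace $z_i$ by $z_i+\rho_i\hat f_i$ and $\sigma_i$ by $\sigma_i/M$.
\item \emph{Prune.} Apply Lemma \ref{lem:prune}. While it returns weights, replace $\sigma_i$ by $e^{p_i}\sigma_i$ and apply it again. When it returns $z^\circ$, replace $z$ by $z^\circ$ and $\sigma_i$ by $\max\{\tau,M\sigma_i/2\}$.
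\end{enumerate}

One pass through the loop in step 1 or step 4 is called an \emph{inflation}. The attempt is abandoned when the number of inflations and completed rounds together exceeds
\begin{equation}
\label{eqn:budget}
(n+4/\eta)\log(MH/\tau).
\end{equation}

Given a tolerance $\varepsilon>0$, the decoder tries $\tau=2^j\varepsilon/200$ for $j=0,1,\dots$, until an attempt stops in step 2. It outputs $\hat x_s=z_i$ for $s\in B_i$ if $\nm{z_i}\le8Y$, and $\hat x_s=0$ at all other times. It does not use $K$, $O$ or $\nu$. On every input its output satisfies
\begin{equation}
\label{eqn:output}
\kappa(\hat x_s)\le40n\le L/m,\qquad \nm{\hat x_s}\le8Y.
\end{equation}

\begin{proposition}
\label{prop:window}
For each $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, with the following property. Take any model satisfying the three assumptions of Section \ref{S:overview}, and Gaussian or Bernoulli measurements. With probability at least $1-\exp(-cL/\lambda^2)$, simultaneously for all trajectories, noise sequences and sets $O$ with
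\[
\lambda^5\mu K+\lambda|O|\le cL,
\]
the decoder achieves
\[
\nm{\hat x_s-x_s}\le C\lambda\nu+\varepsilon
\]
at all but $\eta L$ times $s$. On the same event, its running time on every input is polynomial in $N$, $L$ and $\log(2+Y/\varepsilon)$.
\end{proposition}

{\em Proof.} We first show that an attempt with $\nu\le\delta\tau$ stops before it is abandoned. With $h=\bar x-z$ and $\log^+u=\log\max\{1,u\}$, define
\[
X=\sum_i\log^+\frac{\nm{h_i}}{\sigma_i},\qquad \Psi=\sum_i\log\sigma_i+8X.
\]
The first sum in $\Psi$ records the accuracy claimed by the decoder, and $X$ charges for claims that are false. By (\ref{eqn:target}), initially $X=0$ and $\Psi=n\log H$. During steps 1 and 2 we have $\sigma_i\ge\tau$ and $T(z)\le40n$. At all times $\sigma_i\ge\tau/M$, so $\Psi\ge n\log(\tau/M)$.

\emph{Inflations.} In step 1 at least half of the flagged blocks are regular, and these are overconfident by (\ref{eqn:flag1}). In step 4, Lemma \ref{lem:prune} applies because $T(\bar x)\le\delta n\le n/\lambda$. Thus every inflation adds to $\log\sigma_i$ a number $p_i\in[0,1]$, with $\sum p_i\ge1$ and at least a quarter of this sum on overconfident blocks. The term of $X$ belonging to such a block falls by $p_i$. So $\Psi$ changes by at most $\sum p_i-2\sum p_i\le-1$.

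\emph{Refinement.} At the start of step 3, let $G$ be the set of regular, unflagged blocks. It omits at most $780\delta n$ blocks, and $\nm{h_i}\le\rho_i$ on $G$ by (\ref{eqn:flag2}). Since $\cK(\rho)=\cK(\sigma)$, Lemma \ref{lem:extend} gives $f^*\in\cF(\sigma)$ with $\max_i\nm{f^*_i}\le\sqrt2$ and $f_i^*=h_i/\rho_i$ on $G$. Put $d=(\hat f-f^*)/2$, which lies in $\cF(\sigma)$, and write $\Delta_i=\Delta_i(d_i)$.

We compare the terms of $\Phi(\hat f)$ and $\Phi(f^*)$. If $i\in G$ and $s\in B_i\setminus O$, then $|r_s/\rho_i-a_s'f_i^*|\le\delta$, so the difference of the two terms is at least $2|a_s'd_i|-2\delta$. At any other time it is at least $-2|a_s'd_i|$.

For $i\in G$, use (\ref{eqn:moments}) with the thresholds $\theta=0$ and $\theta=4\nm{d_i}\le8$. Since $|u|\le\theta+\phi_\theta(u)$, we obtain
\begin{align*}
\frac1b\sum_{s\in B_i}|a_s'd_i|&\ge\frac{\nm{d_i}}{\sqrt3}-\Delta_i,\\
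\frac1b\sum_{s\in B_i\cap O}|a_s'd_i|&\le\frac{4\nm{d_i}}{32}+\frac{\nm{d_i}}{16}+\Delta_i.
\end{align*}
The first average minus twice the second is at least $\nm{d_i}/5-3\Delta_i$. For $i\notin G$ the first average is at most $2+\Delta_i$. The choice of $\hat f$ now gives
\[
\frac{\delta n}2\ge\sum_{i\in G}\Big(\frac{\nm{d_i}}5-3\Delta_i-\delta\Big)-\sum_{i\notin G}(2+\Delta_i).
\]
By Lemma \ref{lem:uniform}, $\sum_{i\in G}\nm{d_i}\le10^4\delta n$.

After the update, the ratio $\nm{h_i}/\sigma_i$ equals $208M\nm{d_i}$ on $G$. Elsewhere the error has grown by at most $2\rho_i$, so the term of $X$ has grown by at most $\log(209M)$. Using $\log^+u\le u$, we see that step 3 increases $X$ by at most $C_2M\delta n$, where $C_2$ is absolute. We choose $c_1$ so that $8C_2M\delta\le\eta/25$. In particular, step 3 does not increase $\Psi$, as it lowers the first sum by $n\log M$.

\emph{Pruning.} Consider the last update in step 4. Just before it, put $\alpha_i=\nm{h_i}/\sigma_i$ and $\beta_i=\nm{z_i^\circ-z_i}/\sigma_i$. The new ratio of error to scale is at most
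\[
2(\alpha_i+\beta_i)/M\le\max\{1,\alpha_i\}\,(1+2\beta_i/M).
\]
So $8X$ increases by at most $480\lambda n/M\le\eta n/20$.

Since $\sigma_i\ge\tau/M$, this update multiplies every scale by at most $M$. It multiplies by exactly $M/2$ the scales that were at least $2\tau$ in step 2, and there are more than $\eta n/2$ of them. Step 3 divided all scales by $M$. Apart from its inflations, a complete round therefore changes $\Psi$ by at most
\[
-\frac{\eta n\log2}2+\frac{\eta n}{25}+\frac{\eta n}{20}\le-\frac{\eta n}4.
\]
The total decrease of $\Psi$ never exceeds $n\log(MH/\tau)$. Hence the attempt stops within the budget (\ref{eqn:budget}).

\emph{Accuracy.} It follows that the first attempt to stop has $\tau\le\max\{\varepsilon/200,\,2\nu/\delta\}$. This attempt need not satisfy $\nu\le\delta\tau$, but (\ref{eqn:flag2}) does not require that. All but $(780\delta+\eta/2)n$ blocks are regular, unflagged, and have $\sigma_i<2\tau$. On these blocks $\nm{h_i}\le200\tau+4\nu$. If $z_i$ is replaced by zero because $\nm{z_i}>8Y$, then (\ref{eqn:target}) shows that the error grows by at most $8\nu$. Fewer than $b\le\delta L$ times belong to no block. For small $c_1$ this proves the error bound.

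\emph{Running time.} An attempt with $\tau\ge8Y$ stops at once, so there are $O(\log(2+Y/\varepsilon))$ attempts. It remains to implement step 3. Replace each $|u|$ in $\Phi$ by $(u^2+\delta^2/4)^{1/2}$, and add the penalty
\[
P\sum_i(\nm{f_i}-3/2)_+^2,\qquad P=4R\sum_s\nm{a_s}+4nb.
\]
Minimize the result over $R\,\cK(\sigma)$ to accuracy $\delta nb/2$. Comparison with $f=0$ shows that the penalty is at most $P/4$, so $\nm{\hat f_i}\le2$. The smoothing costs at most $\delta nb/2$, which gives the required inequality for $\Phi(\hat f)$.

The Frank--Wolfe method reaches accuracy $\alpha$ after $O(\beta D^2/\alpha)$ linear optimizations, where $\beta$ is the Lipschitz constant of the gradient and $D$ is the diameter of the domain \cite{Jaggi}. Here $\beta$, $D$ and $1/\alpha$ are polynomial in $N$ and $L$. To maximize $\sum_ig_i'f_i$ over $\cK(\sigma)$, project $\sum_i\psi_S(i)g_i$ onto $\Sigma_k$ for every $S$ and $k$, rescale, and keep the best atom. This takes at most $Nn^3$ projections. $\square$\\

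Note that the magnitudes of the changes affect only the running time, and only logarithmically. If $\nu=0$ and the signal is integer-valued, taking $\varepsilon<1/2$ and rounding gives exact recovery at all but $\eta L$ times. The trajectory and the noise may be chosen after the measurement vectors are known.

\section{Recovery in real time}
\label{S:realtime}

The present time may be one of the exceptions in Proposition \ref{prop:window}. To recover it we need to limit recent changes as well as their total. We impose an average rate on every window that ends at the present, which still permits a burst of complexity proportional to its age. Conditions of this form are familiar from tree codes \cite{Schulman,Wang}; see also the analog codes of \cite{SS}. In those settings an encoder remembers and re-encodes the past, whereas our sensor sees only the current signal.

\begin{proposition}
\label{prop:realtime}
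Take a model and an ensemble as in Proposition \ref{prop:window}, and an integer $\Theta\ge2$. For a large absolute constant $C$, put
\[
q=C\Theta\lambda^5\mu,\qquad \Gamma=(C\lambda^{3/2})^{1+\log L/\log\Theta}.
\]
There is a decoder that computes $\hat x_t$ from the first $t$ measurements such that the following holds with probability at least $1-e^{-\mu}$, simultaneously for all $t\le L$, trajectories, noise sequences and sets $O$. If, for every $1\le\ell\le t$,
\begin{equation}
\label{eqn:suffix}
\sum_{s=t-\ell+1}^t\kappa(x_s-x_{s-1})\le\frac\ell q,\quad |O\cap(t-\ell,t]|\le\frac{\ell}{C\lambda},
\end{equation}
then
\begin{equation}
\label{eqn:realtime}
\nm{\hat x_t-x_t}\le\Gamma\Big(\sum_{s\le t,\ s\notin O}w_s^2\Big)^{1/2}+\varepsilon.
\end{equation}
On the same event the running time is polynomial in $N$, $L$ and $\log(2+Y/\varepsilon)$.
\end{proposition}

{\em Proof.} Let $\ell_*=\lceil C_3\lambda^2\mu\rceil$ with $C_3$ a large constant. For a window $I$ of length $\ell\ge\ell_*$, let $A_I$ be its measurement matrix. We require that Proposition \ref{prop:window} hold on $I$ with $\eta=1/20$, and that
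\begin{equation}
\label{eqn:upper}
\nm{A_Iu}\le C_4\sqrt\ell\,\nm{u}\quad\text{whenever }\kappa(u)\le\ell/m.
\end{equation}
For Gaussian matrices, the Chevet--Gordon inequality \cite{Vershynin} and (\ref{eqn:width}) bound the mean of the largest ratio $\nm{A_Iu}/\nm u$ by $2\sqrt\ell$. Inequalities (\ref{eqn:conc}) and (\ref{eqn:compare}) of the Appendix then give (\ref{eqn:upper}) in both ensembles, with probability at least $1-e^{-\ell}$. A union bound over at most $L^2$ windows gives the stated probability. We take $C$ so large that $q>\Theta\ell_*$. If $t<\ell_*$, then (\ref{eqn:suffix}) forces $x_t=0$, and we output zero.

We use a standard majority rule \cite{HS}. From a list of points in a normed space, select a member around which the smallest ball contains more than half of the list. If more than half of the list is within $D$ of some point $x$, this ball has radius at most $2D$ and contains one of those members. The selected point is then within $3D$ of $x$.

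Let $\ell_j=\lceil t/\Theta^j\rceil$ and $I_j=(t-\ell_j,t]$ for $0\le j\le J$, where $J$ is the last index with $\ell_J\ge\ell_*$. Then $J\le\log L/\log\Theta$. Define the decreasing sequence of norms
\[
\nm{u}_{(j)}=\max\{\sqrt{\ell_j}\,\nm u,\ \nm{A_{I_j}u}\}.
\]
Let $D_{-1}$ be $\varepsilon/\Gamma$ plus the noise norm in (\ref{eqn:realtime}). We construct estimates $z_s^j$, $s\in I_j$, of which at least three quarters satisfy $\nm{z_s^j-x_s}_{(j)}\le D_j$, where $D_j=3C_5\lambda^{3/2}D_{j-1}$ and $C_5$ is absolute.

Call $v$ a \emph{good anchor} for $I_j$ if $\nm{v-x_r}_{(j)}\le D_{j-1}$ for some $r\in I_{j-1}$. For $j=0$ we use $v=0$ and $r=0$. For a good anchor, consider the data
\[
y_s-a_s'v=a_s'(x_s-x_r)+\big[a_s'(x_r-v)+w_s\big],\quad s\in I_j.
\]
By (\ref{eqn:suffix}), the trajectory $x_s-x_r$ has total complexity at most $2\Theta\ell_j/q$ on $I_j$, including its initial value. Outside $O$ the bracketed noise has Euclidean norm at most $2D_{j-1}$. With $c$ from Proposition \ref{prop:window}, it therefore exceeds
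\[
\nu_j=D_{j-1}\sqrt{12\lambda/(c\ell_j)}
\]
at no more than $c\ell_j/(3\lambda)$ of these times. We count those times as gross errors. For large $C$, hypothesis (\ref{eqn:hyp}) then holds on $I_j$.

Run the window decoder on these data with tolerance $\varepsilon/(\Gamma\sqrt L)$, and call its outputs $u_s$. At all but $\ell_j/20$ times,
\[
\nm{u_s-(x_s-x_r)}=O\big(\lambda^{3/2}D_{j-1}/\sqrt{\ell_j}\big).
\]
This difference has complexity at most $40\ell_j/(C_1m)+2\Theta\ell_j/q\le\ell_j/m$, by (\ref{eqn:output}) and the choice of $b$. So (\ref{eqn:upper}) applies to it, and at these times
\begin{equation}
\label{eqn:candidate}
\nm{v+u_s-x_s}_{(j)}\le C_5\lambda^{3/2}D_{j-1}.
\end{equation}
For $j=0$ we take $z_s^0=u_s$.

For $j\ge1$ we do not know which anchors are good, so we run the decoder with every $v=z_r^{j-1}$, $r\in I_{j-1}$. At least three quarters of these are good. By Markov's inequality, for at least three quarters of the times $s\in I_j$, the good anchors that violate (\ref{eqn:candidate}) make up at most one fifth of all anchors. For these $s$, a fraction $3/4-1/5>1/2$ of the candidates $v+u_s$ satisfy (\ref{eqn:candidate}). The majority rule in $\nm{\cdot}_{(j)}$ gives $z_s^j$ as required.

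Finally, $\ell_J<\Theta\ell_*<q$, so the signal equals $x_t$ throughout $I_J$. One more use of the majority rule gives $\nm{\hat x_t-x_t}\le3D_J\le\Gamma D_{-1}$, which is (\ref{eqn:realtime}). There are $O(L)$ calls to the window decoder. By (\ref{eqn:output}), the size of its input grows by at most a polynomial factor in $N$ and $L$ at each level, so the running time is polynomial. $\square$\\

For a separable model and any fixed $\gamma>0$, choosing $\Theta=\lceil C^{1/\gamma}\rceil$ gives $\Gamma\le CL^\gamma$ with $q=O(m+\log L)$.

The horizon can also be removed. We may assume $m\le N$. For fixed $\Theta$, choose $L$ polynomial in $N$ with $N\le L/(2q)$. Repeat the measurement vectors with period $L$, and decode from the most recent $L$ measurements. The first value in this window has complexity at most $N$, and there are only $L^2$ distinct windows in the union bound. Thus (\ref{eqn:realtime}) holds for all $t$ at once, provided (\ref{eqn:suffix}) holds for $\ell\le\min\{t,L\}$ with $2q$ in place of $q$. Nothing need be assumed about earlier times.

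\section{Limits on the number of measurements}
\label{S:limits}

A static signal is a trajectory with a single increment, so Proposition \ref{prop:window} with $\eta<1/2$ inherits the lower bounds of static CS. For $K\le d$, matrices of rank at most $K$ contain a subspace of dimension $Kd$. Hence $L\ge Kd$ is necessary, and our count is optimal up to logarithmic factors.

For sparse vectors with $K\le N/4$, there are $e^{\Omega(K\log(N/K))}$ unit vectors in $\Sigma_K$ at mutual distance at least $1/2$. By Markov's inequality, with probability at least $0.98$ half of them have measurement vectors of norm at most $10\sqrt L$. That ball is covered by $e^{O(L)}$ cubes of any fixed side length. An error bound $C\nu$ therefore requires $L=\Omega(K\log(N/K))$. For $K\le N^{0.99}$, Proposition \ref{prop:window} matches this up to a constant factor.

The factor $\Gamma$ in Proposition \ref{prop:realtime} reflects a further limit. Earlier changes can be arranged to mask a recent one. We choose them greedily, as in the encoder for sparse regression codes in \cite{VST}.

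\begin{proposition}
\label{prop:lower}
Consider coordinate sparsity and Gaussian measurements. Let $q$ be an integer with $2\le q\le\log^2N$, and let $t\ge q\lfloor\sqrt N\rfloor$. With probability tending to one as $N\to\infty$, any decoder that satisfies (\ref{eqn:realtime}), with $\varepsilon\le1/4$ and $O=\emptyset$, for all noise sequences and all trajectories obeying (\ref{eqn:suffix}) has
\[
\Gamma\ge\frac1{4\log N}\exp\Big(\frac{\log^2N}{13q}\Big).
\]
\end{proposition}

{\em Proof.} Put $J=\lfloor\sqrt N\rfloor$ and fix $J$ disjoint groups of $J$ coordinates. For $i=1,\dots,J$ we change one coordinate of group $i$ at time $t-iq+1$. Such a trajectory obeys (\ref{eqn:suffix}).

Change $1$ has size one and uses a fixed coordinate. Thus $\nm{x_t}\ge1$, and with probability tending to one this change produces data of norm at most $2\log N$. At stage $i\ge2$, the data produced so far form a vector in $\rR^{d}$, where $d=iq$. Group $i$ offers $J$ new independent Gaussian vectors in $\rR^d$. Subtracting the best multiple of one of them multiplies the norm by $\sin\vartheta$, where $\vartheta$ is the angle between the two vectors.

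The variable $\sin^2\vartheta$ has the Beta distribution with parameters $(d-1)/2$ and $1/2$. Dropping the factor $(1-v)^{-1/2}$ from its density gives $P(\sin\vartheta\le u)\ge u^{d-1}/\sqrt{2d}$. So one of the $J$ vectors has $\sin\vartheta\le J^{-1/(3d)}$, except with probability at most $\exp(-J^{1/6}/\sqrt{2q})$. All stages succeed with probability tending to one. For large $N$ they multiply the norm by at most
\[
\exp\Big(-\frac{\log J}{3q}\sum_{i=2}^J\frac1i\Big)\le\exp\Big(-\frac{\log^2N}{13q}\Big).
\]
The observation $y=0$ is explained by the zero trajectory with no noise, and also by this trajectory with $w_s=-a_s'x_s$. Applying (\ref{eqn:realtime}) to both gives $\Gamma\nm w\ge1/2$. $\square$\\

Take $t=L=N$. Noise amplification polynomial in $N$ then requires $q=\Omega(\log N)$, even with unlimited computation. At $q=O(\log N)$, amplification by a positive power of $N$ is necessary. Proposition \ref{prop:realtime} attains this order of $q$, with an arbitrarily small power.

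\section{Conclusion and discussion}

We have shown that compressed sensing with Gaussian or Bernoulli vectors does not need the signal to pause. A bound on the total complexity of the changes suffices to recover most of the trajectory in polynomial time. For sparse changes the count $O(K\log(NL))$ has the familiar static form. For all other models satisfying our three assumptions, including low-rank matrices, the additional cost is polylogarithmic. Error estimation from residuals, which \cite{MSW} uses to decide when to stop measuring, here tells the decoder how far to trust each part of its estimate.

The results are theoretical. The constants are large, we have not tested the decoder numerically, and it does not certify which times are the exceptional ones. We do not know whether the factor $\log^5L$ can be removed for low-rank changes. Propositions \ref{prop:realtime} and \ref{prop:lower} also leave a gap in how the exponent of $\Gamma$ depends on $q/\log N$. Finally, our residual test relies on the moment bounds (\ref{eqn:moments}). These fail for random Fourier rows, so that ensemble will need a different argument.

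\appendices
\section{Derivation of the uniform sampling bound}
\label{App:uniform}

We prove Lemma \ref{lem:uniform} using standard facts from \cite{LT,Vershynin}. If $F$ is $\beta$-Lipschitz and $\xi$ is standard Gaussian, then
\begin{equation}
\label{eqn:conc}
E\,e^{tF(\xi)}\le\exp\big(tEF(\xi)+t^2\beta^2/2\big).
\end{equation}
Consequently, the maximum of $p$ such variables has mean at most their largest mean plus $\beta\sqrt{2\log p}$. If $F$ is convex and $a$ has i.i.d.\ sign entries, then conditioning on the signs of $\xi$ and using Jensen's inequality gives
\begin{equation}
\label{eqn:compare}
EF(a)\le EF\big(\sqrt{\pi/2}\,\xi\big).
\end{equation}
We also use the contraction principle \cite[Thm.~4.12]{LT}. For independent signs $\epsilon_s$, $1$-Lipschitz functions $\varphi_s$ vanishing at zero, a bounded set $U$, and a convex increasing $F$, it states that
\[
EF\Big(\tfrac12\sup_{u\in U}\Big|\sum_s\epsilon_s\varphi_s(u_s)\Big|\Big)\le EF\Big(\sup_{u\in U}\Big|\sum_s\epsilon_su_s\Big|\Big).
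\]

Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors, and put $W=\sup_{f\in\cF}\sum_i\xi_i'f_i$. We first show that
\begin{equation}
\label{eqn:W}
EW=O(\lambda n\sqrt\mu).
\end{equation}
Fix any family of at most $n^3$ unit vectors in $\rR^n$. Define a set like $\cF(\sigma)$, using this family in place of the $\psi_S$ and the bound $\nm{f_i}\le3$. For a unit vector $\psi$, the sum $\sum_i\psi(i)\xi_i$ is standard Gaussian. By (\ref{eqn:width}) and (\ref{eqn:conc}), the supremum over this set has mean at most
\[
R\big(\sqrt m+\sqrt{2\log(Nn^3)}\big)=O(R\sqrt\mu).
\]
The supremum is also $3\sqrt n$-Lipschitz in $\xi$.

To handle all $\sigma$, sort the scales in increasing order and record the ratios of successive scales, which lie in $(0,1]$. Each slab is the intersection of an interval with a final part of this order. Before normalization, $\psi_S$ can be written with entries $\min_{l\in S}\sigma_l/\sigma_i$. These are products of at most $n$ ratios, and one of them equals $1$.

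Round the ratios down to multiples of $\zeta=1/(2Rn^2N)$. Each product changes by at most $n\zeta$, so each $\psi_S$ moves by at most $2n^{3/2}\zeta$. Every $f\in\cF(\sigma)$ is therefore within Euclidean distance $1/(N\sqrt n)$ of the set defined by the rounded family. This displacement contributes at most $1$ to $EW$. There are at most $n!\,(1+1/\zeta)^n=e^{O(n\mu)}$ rounded families, and taking the maximum over them adds $O(n\sqrt\mu)$. This proves (\ref{eqn:W}).

Now fix a threshold $\theta_i$ and a sign $\chi_i$ for each block, and put
\[
Z=\sup_{f\in\cF}\sum_i\chi_i\sum_{s\in B_i}\big(\phi_{\theta_i}(a_s'f_i)-E\,\phi_{\theta_i}(a'f_i)\big).
\]
Symmetrization and contraction each cost a factor $2$. Replacing Bernoulli by Gaussian entries costs $\sqrt{\pi/2}$, by (\ref{eqn:compare}). The sum of the Gaussian vectors in a block is distributed as $\sqrt b\,\xi_i$. Since $\cF$ is symmetric and $W$ is $2\sqrt n$-Lipschitz, for $t>0$ we obtain
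\[
E\,e^{tZ}\le E\,e^{6t\sqrt b\,W}\le\exp\big(6t\sqrt b\,EW+72t^2nb\big).
\]
For large $C_1$, (\ref{eqn:W}) gives $6\sqrt b\,EW\le\delta nb/4$. Hence
\[
P(Z>\delta nb/2)\le\exp(-\delta^2nb/4608).
\]

Restricting the thresholds to a grid in $[0,8]$ of mesh $\delta/4$ changes each $\Delta_i$ by at most $\delta/2$. There are at most $(70/\delta)^n=e^{O(n\mu)}$ choices of thresholds and signs, because $1/\delta\le n\le L$. As $\delta^2b\ge C_1\mu$ and $nb\ge L/2$, a union bound proves the inequality of the lemma. Finally, the probability that some entry exceeds $NL$ in magnitude is at most $2NL\exp(-N^2L^2/2)$, which is absorbed by decreasing $c_2$. $\square$

\end{document}
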